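# A Short Convergence Proof for Bundle Methods with Inexact and Partially Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel bounded the asymptotic accuracy of the inexact proximal bundle method for convex minimization. His theorem assumes a locally bounded oracle whose linearizations exceed the objective by at most a constant and whose value errors are bounded at descent steps. We give a short, self-contained proof under the same assumptions. Its main point is that during null steps the predicted decrease contracts, up to a vanishing term, so the approximation errors of the models need not be analyzed. We also derive his convergence theorem for partially inexact oracles. Finally, for a locally bounded, partially inexact oracle, we show that his version of the method of Gaudioso et al. terminates whenever the optimal value is finite.

**Keywords** Nondifferentiable optimization · Convex programming · Proximal bundle methods · Inexact oracles

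## 1 Introduction

The problem studied in this paper is

$$f_*:=\inf\{f(u):u\in C\},\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $C\subset\mathbb R^n$ nonempty, closed and convex. The infimum need not be finite or attained.

The objective is known only through an *inexact oracle*. Called at $u^j\in C$, it returns a value $f_u^j$ and a vector $g^j$ such that

$$f_j(\cdot):=f_u^j+\langle g^j,\cdot-u^j\rangle\le f(\cdot)+\varepsilon_g^{\max},\tag{1.2}$$

where the constant $\varepsilon_g^{\max}<\infty$ may be unknown. The oracle is *locally bounded* if boundedness of $\{u^j\}$ implies boundedness of $\{g^j\}$.

At iteration $k$, the proximal bundle method of Kiwiel [6, 7] holds a center $\hat u^k\in C$ with oracle value $\hat f_k$, a stepsize $t_k>0$, and a convex model $\check f_k:\mathbb R^n\to\mathbb R$ with $\check f_k\le f+\varepsilon_g^{\max}$. It computes the trial point and the predicted decrease

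$$u^{k+1}:=\operatorname*{argmin}_{u\in C}\Big\{\check f_k(u)+\frac{|u-\hat u^k|^2}{2t_k}\Big\},\qquad v_k:=\hat f_k-\check f_k(u^{k+1}).\tag{1.3}$$

If $v_k$ is too small to be consistent with exact data, the stepsize is increased (a *correction*). Otherwise the oracle is called at $u^{k+1}$ and, for a fixed $\kappa\in(0,1)$, the test

$$f_u^{k+1}\le\hat f_k-\kappa v_k\tag{1.4}$$

is made. The center moves to $u^{k+1}$ if the test holds (a *descent step*), and stays put if it fails (a *null step*).

The principal result of [7], Theorem 3.6 there, concerns an infinite run with a locally bounded oracle and a finite asymptotic error at the centers,

$$\varepsilon_f^\infty:=\limsup_k\,[f(\hat u^k)-\hat f_k].\tag{1.5}$$

It places $\lim_k\hat f_k$ in $[f_*-\varepsilon_f^\infty,\,f_*+\varepsilon_g^\infty]$, where $\varepsilon_g^\infty\le\varepsilon_g^{\max}$ measures how far the aggregate linearizations exceed $f$ in the limit. It also shows that an optimality measure vanishes along a subsequence when $f_*>-\infty$. A general framework for results of this kind is given in [10].

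Most of the work lies in an infinite run of null steps. The usual goal there is to show that the approximation errors $f_u^{k+1}-\check f_k(u^{k+1})$ are asymptotically nonpositive. With exact function values this follows quickly from $u^{k+2}-u^{k+1}\to0$ and the local Lipschitz continuity of $f$; see [1, §4], [5, Thm. 4.11] and [8, Lem. 3]. Inexact values have no such continuity. Hence [7, Lem. 3.3] shows in addition that successive model values $\check f_k(u^{k+1})$ become close, by passing to the limit in the optimal values of (1.3), in the stepsizes and in the differences of the proximal terms. The recent complexity analyses [2, 8, 9] assume exact oracles.

Our first and main contribution is to remove this part of the argument. We compare $f_u^{k+1}$ with the *next* model value rather than the current one. Since the next model majorizes $f_{k+1}$, failure of (1.4) gives at once

$$v_{k+1}\le\kappa v_k+|g^{k+1}|\,|u^{k+2}-u^{k+1}|.\tag{1.6}$$

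Thus $v_k\to0$ as soon as the last term vanishes. The distance estimates needed here and for descent steps come from one elementary identity, evaluated at the center, at the next trial point and at the origin.

Second, the same tools give a self-contained proof of [7, Thm. 4.1] on partially inexact oracles.

Third, we simplify and strengthen [7, Thm. 6.6] on the method of Gaudioso, Giallombardo and Miglionico [4] (GGM for short). For a locally bounded, partially inexact oracle, that theorem gives finite termination if (1.1) has a solution, or if $f_*>-\infty$ and the subgradients at the centers are bounded. We show that $f_*>-\infty$ suffices.

Several ingredients are borrowed. The identity, and its use to get $u^{k+2}-u^{k+1}\to0$, are classical [1, §4]; see also [7, (3.4)–(3.7)] and [8, Lem. 2]. The division into cases and the ideas behind Lemmas 3.1 and 3.4 come from [6, 7]. The two facts combined in (1.6) also occur in [7, (3.8)–(3.9)]; our change is to use them as a contraction. The proof of Theorem 4.1(2) is the standard quasi-Fejér argument (cf. [1]), and the finite length argument of §6 is of the kind familiar from [3]. None of these results is invoked in our proofs.

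Section 2 describes the method, and §3 proves the main theorem. Partially inexact oracles are treated in §4, and the GGM method in §§5–6.

## 2 The inexact proximal bundle method

### 2.1 The aggregate linearization

With subproblem (1.3) we associate the aggregate subgradient and linearization

$$p^k:=(\hat u^k-u^{k+1})/t_k,\qquad a_k(\cdot):=\check f_k(u^{k+1})+\langle p^k,\cdot-u^{k+1}\rangle,\tag{2.1}$$

the linearization error and the optimality measure

$$\varepsilon_k:=\hat f_k-a_k(\hat u^k)=v_k-t_k|p^k|^2,\tag{2.2}$$

$$V_k:=\max\{|p^k|,\ \hat f_k-a_k(0)\}=\max\{|p^k|,\ \varepsilon_k+\langle p^k,\hat u^k\rangle\},\tag{2.3}$$

and the overshoot $\bar\varepsilon_g^k:=\sup_{u\in C}[a_k(u)-f(u)]$. In [7], $a_k$ is denoted by $\bar f_C^k$, and $\bar\varepsilon_g^k$ is written by means of a conjugate function.

The optimality condition for (1.3) [11, Thm. 27.4] provides $\hat g^k\in\partial\check f_k(u^{k+1})$ such that $\langle\hat g^k-p^k,u-u^{k+1}\rangle\ge0$ for all $u\in C$. Hence $\bar f_k(\cdot):=\check f_k(u^{k+1})+\langle\hat g^k,\cdot-u^{k+1}\rangle$ satisfies

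$$a_k\le\bar f_k\le\check f_k\le f+\varepsilon_g^{\max}\quad\text{on }C.\tag{2.4}$$

In particular, $\bar\varepsilon_g^k\le\varepsilon_g^{\max}$.

**Lemma 2.1** *We have*

$$|u-u^{k+1}|^2+|u^{k+1}-\hat u^k|^2=|u-\hat u^k|^2+2t_k[a_k(u)-\check f_k(u^{k+1})]\quad\text{for }u\in\mathbb R^n,\tag{2.5}$$

$$\hat f_k\le f(u)+\bar\varepsilon_g^k+V_k(1+|u|)\quad\text{for }u\in C.\tag{2.6}$$

*Proof* For (2.5), square $u-\hat u^k=(u-u^{k+1})-t_kp^k$. For (2.6), note that $\hat f_k-V_k\le a_k(0)\le a_k(u)+V_k|u|$ by (2.3). □

### 2.2 The method

The following is [7, Algorithm 2.3], with each correction counted as an iteration.

**Algorithm 2.2** (inexact proximal bundle method)

**Step 0** (*Initialization*). Take $u^1\in C$, $\kappa\in(0,1)$ and $t_1\ge t_{\min}>0$. Call the oracle at $u^1$. Put $\hat u^1:=u^1$, $\hat f_1:=f_u^1$, $\check f_1:=f_1$ and $k:=1$.

**Step 1** (*Trial point*). Compute $u^{k+1}$, $v_k$, $p^k$, $\varepsilon_k$ and $V_k$.

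**Step 2** (*Stopping test*). Stop if $V_k=0$.

**Step 3** (*Correction*). If $v_k<-\varepsilon_k$, put $t_{k+1}:=10t_k$, keep the center, its value and the model, and go to Step 7.

**Step 4** (*Descent test*). Call the oracle at $u^{k+1}$. If (1.4) holds, put $(\hat u^{k+1},\hat f_{k+1}):=(u^{k+1},f_u^{k+1})$. Otherwise put $(\hat u^{k+1},\hat f_{k+1}):=(\hat u^k,\hat f_k)$.

**Step 5** (*Stepsize*). After a descent step, take any $t_{k+1}\ge t_{\min}$. After a null step, take $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a correction has occurred since the latest descent step (or since the start, if there has been none).

**Step 6** (*Model*). Take a convex function $\check f_{k+1}$ with

$$\max\{\bar f_k,f_{k+1}\}\le\check f_{k+1}\le f+\varepsilon_g^{\max}.\tag{2.7}$$

**Step 7** (*Loop*). Replace $k$ by $k+1$ and return to Step 1.

By (2.2), we always have $\varepsilon_k\le v_k$, and the test of Step 3 means that

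$$t_k|p^k|^2<-2\varepsilon_k\ \text{ at corrections},\qquad t_k|p^k|^2\le2v_k\ \text{ at descent and null steps}.\tag{2.8}$$

Thus $v_k\ge0$ in (1.4), and $\hat f_k\downarrow\hat f_\infty$ for some $\hat f_\infty\ge-\infty$.

## 3 Convergence

Throughout this section the algorithm does not stop and the oracle is locally bounded. If there are finitely many descent steps, then either there are infinitely many corrections or all late steps are null. This leaves three cases in all.

### 3.1 The case of infinitely many corrections at one center

**Lemma 3.1** *If there are finitely many descent steps and the set $K$ of corrections is infinite, then $V_k\to0$ along $K$.*

*Proof* For large $k$, the center and its value are constant, so $-\varepsilon_k\le f(\hat u^k)+\varepsilon_g^{\max}-\hat f_k=:E$ by (2.2) and (2.4). Steps 3 and 5 give $t_k\to\infty$. For large $k\in K$, (2.8) yields $0\le t_k|p^k|^2<-2\varepsilon_k\le2E$. Hence $\varepsilon_k<0$ and $p^k\to0$ along $K$, and (2.3) gives the claim. □

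### 3.2 The case of a null step tail

The next lemma involves neither the descent test nor $t_{\min}$, so it will also serve in §6.

**Lemma 3.2** *Suppose that for all large $k$ we have $\hat u^k=\hat u$ and $t_{k+1}\le t_k$, the oracle is called at $u^{k+1}$, and (2.7) holds. Then, for these $k$,*

$$\check f_{k+1}(u^{k+2})\ge f_u^{k+1}-\delta_k,\qquad\text{where }\ \delta_k:=|g^{k+1}|\,|u^{k+2}-u^{k+1}|\to0.\tag{3.1}$$

*Proof* The inequality follows from $\check f_{k+1}\ge f_{k+1}$. Let $M:=f(\hat u)+\varepsilon_g^{\max}$. By (2.5), for every $u$,

$$r_k:=2t_k[M-\check f_k(u^{k+1})]-|u^{k+1}-\hat u|^2=2t_k[M-a_k(u)]-|u-\hat u|^2+|u-u^{k+1}|^2.$$

Take $u=\hat u$. Since $a_k(\hat u)\le M$ by (2.4), we get $r_k\ge|u^{k+1}-\hat u|^2$; in particular, $\check f_k(u^{k+1})\le M$ for all large $k$. Next take $u=u^{k+2}$. Since $a_k(u^{k+2})\le\check f_{k+1}(u^{k+2})\le M$ by (2.4) and (2.7), and $t_k\ge t_{k+1}$, we get

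$$r_k\ge r_{k+1}+|u^{k+2}-u^{k+1}|^2.$$

So $r_k$ is eventually nonnegative and nonincreasing. Hence $u^{k+2}-u^{k+1}\to0$ and $\{u^k\}$ is bounded. Local boundedness of the oracle now gives $\delta_k\to0$. □

**Lemma 3.3** *If all iterations with large $k$ are null steps, then $V_k\to0$.*

*Proof* For large $k$, we have $\hat f_{k+1}=\hat f_k$ and (1.4) fails, so (3.1) gives

$$0\le v_{k+1}\le\hat f_k-f_u^{k+1}+\delta_k\le\kappa v_k+\delta_k.$$

Iterating, $\limsup_jv_j\le\sup_{j\ge k}\delta_j/(1-\kappa)$ for every large $k$. Thus $v_k\to0$, and $p^k\to0$ by (2.8) and $t_k\ge t_{\min}$. Since $\varepsilon_k\le v_k$ and the center is fixed, $V_k\to0$ by (2.3). □

### 3.3 The case of infinitely many descent steps

**Lemma 3.4** *If the set $D$ of descent steps is infinite and $\hat f_\infty>-\infty$, then $\liminf_{k\in D}V_k=0$.*

*Proof* For $k\in D$ we have $0\le\kappa v_k\le\hat f_k-\hat f_{k+1}$. Hence $v_k\to0$ and, by (2.8), $p^k\to0$ along $D$. Suppose that $V_k\ge2\eta>0$ for all large $k\in D$. Then for all large $k\in D$ we have $V_k=\hat f_k-a_k(0)$ and $v_k\le\eta$, so (2.5) with $u=0$ gives

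$$|\hat u^{k+1}|^2\le|\hat u^k|^2+2t_k(v_k-V_k)\le|\hat u^k|^2-2t_{\min}\eta.$$

The other iterations do not move the center, so $|\hat u^k|^2\to-\infty$, which is absurd. □

### 3.4 Synthesis

**Theorem 3.5** ([7, Thm. 3.6]) *Suppose that Algorithm 2.2 does not stop, the oracle satisfies (1.2) and is locally bounded, and $\varepsilon_f^\infty$ of (1.5) is finite (this is automatic if there are finitely many descent steps). Then:*

(1) $f_*\le\liminf_kf(\hat u^k)\le\limsup_kf(\hat u^k)=\hat f_\infty+\varepsilon_f^\infty$.

(2) *If $\hat f_\infty>-\infty$, and in particular if $f_*>-\infty$, then $V_k\to0$ along some infinite set $K$.*

(3) *Let $K$ be any such set, or $K:=\mathbb N$ if $\hat f_\infty=-\infty$, and let $\varepsilon_g^\infty:=\liminf_{k\in K}\bar\varepsilon_g^k$. Then $\hat f_k\downarrow\hat f_\infty\le f_*+\varepsilon_g^\infty$.*

*Proof* (1) This follows from $\hat u^k\in C$, $\hat f_k\downarrow\hat f_\infty$ and (1.5).

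(2) By (1), $f_*>-\infty$ implies $\hat f_\infty>-\infty$. One of Lemmas 3.1, 3.3 and 3.4 then provides $K$.

(3) This is trivial if $\hat f_\infty=-\infty$. Otherwise take the lower limit along $K$ in (2.6), and then the infimum over $u\in C$. □

**Remark 3.6** (1) In [7, Thm. 3.6], corrections do not advance $k$, and $V_k$ may be read just before a correction (see [7, Lem. 3.2]). Our numbering gives these values their own indices. It only repeats terms of $\{\hat u^k\}$ and $\{\hat f_k\}$, so their limits are unchanged. It also lets Theorem 3.5 cover an endless loop of corrections, which [7] excludes from the theorem and treats separately.

(2) If the centers are bounded in Lemma 3.4, then $v_k\to0$, $p^k\to0$ and (2.3) give $V_k\to0$ along all of $D$, as in [7, Lem. 3.5].

## 4 Using a partially inexact oracle

A *partially inexact* oracle [7] satisfies (1.2) with $\varepsilon_g^{\max}=0$. It receives a level $\lambda_k$ together with $u^{k+1}$, and guarantees that

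$$f_u^{k+1}\le\lambda_k\quad\Longrightarrow\quad f_u^{k+1}=f(u^{k+1}).\tag{4.1}$$

The variant of Algorithm 2.2 given in [7, §4] keeps a counter $n_D$, which grows by one at each descent step. It starts with $(\lambda_0,n_D)=(\infty,1)$ or $(-\infty,0)$ and a tolerance $\tau_m>0$. Steps 2 and 3 become:

**Step 2′** Stop if $V_k=0$ and $n_D>0$.

**Step 3′** Put $\lambda_k:=\infty$ if $v_k<-\varepsilon_k$, or if $V_k\le\tau_m$ and $n_D=0$. Otherwise put $\lambda_k:=\hat f_k-\kappa v_k$.

Step 4 makes a descent step exactly when $f_u^{k+1}\le\lambda_k$. By (4.1), (2.2) and (2.4),

$$n_D>0\quad\Longrightarrow\quad\hat f_k=f(\hat u^k),\quad\varepsilon_k\ge0,\quad v_k\ge t_k|p^k|^2.\tag{4.2}$$

In this section $t_{\min}$ is dropped: the stepsizes are positive and do not increase at null steps.

**Theorem 4.1** ([7, Thm. 4.1]) *Let this variant use a partially inexact oracle, and let $U_*$ be the possibly empty solution set of (1.1).*

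(1) *Suppose that every $k\ge\bar k$ is a null step, the oracle is locally bounded, and $\lim_kt_k>0$. Then $V_k\to0$ and $\hat u^{\bar k}\in U_*$.*

(2) *Suppose that there are infinitely many descent steps and $\sum_{k\in K}t_k=\infty$, where $K:=\{k:f(\hat u^{k+1})<f(\hat u^k)\}$. Then $f(\hat u^k)\to f_*$, monotonically after the first descent step. Moreover, with $e_k:=f(u^{k+1})-\check f_k(u^{k+1})$:*

- (a) *If $U_*\ne\emptyset$ and $\sum_{k\in K}t_ke_k<\infty$ (for which $\sup_{k\in K}t_k<\infty$ suffices), then $\{\hat u^k\}$ converges to a point of $U_*$. If also $\inf_{k\in K}t_k>0$, then $V_k\to0$ along $K$.*
- (b) *If $U_*=\emptyset$, then $|\hat u^k|\to\infty$.*

*Proof* (1) At a null step $\lambda_k<\infty$, so $t_k|p^k|^2\le2v_k$ and (1.4) fails. The proof of Lemma 3.3, with $\lim_kt_k$ for $t_{\min}$, gives $V_k\to0$. Then $n_D>0$ for $k\ge\bar k$, since otherwise Step 3′ would eventually force a descent step. Now (4.2) and (2.6), where $\bar\varepsilon_g^k\le0$, yield $f(\hat u^{\bar k})\le f_*$.

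(2) Consider only iterations after the first descent step. By (4.2), $v_k>0$, since $v_k=0$ would give $V_k=0$ and termination. Also $\lambda_k=\hat f_k-\kappa v_k$. Hence $K$ consists of the descent steps, $f(\hat u^k)\downarrow\hat f_\infty$, and

$$0\le e_k\le v_k\le[f(\hat u^k)-f(\hat u^{k+1})]/\kappa\quad\text{for }k\in K.\tag{4.3}$$

For $k\in K$ and $u\in C$, relations (2.5) and (2.4) give

$$|\hat u^{k+1}-u|^2\le|\hat u^k-u|^2+2t_k[f(u)-\hat f_\infty+e_k].\tag{4.4}$$

If $f(u)<\hat f_\infty$ for some $u\in C$, then $e_k\to0$ along $K$ by (4.3). The bracket in (4.4) then has a negative limit, and $\sum_Kt_k=\infty$ gives $|\hat u^k-u|^2\to-\infty$, which is impossible. Thus $\hat f_\infty=f_*$. Every cluster point of $\{\hat u^k\}$ therefore lies in $U_*$, which proves (b).

For (a), note that $\sum_Ke_k\le\sum_Kv_k<\infty$ by (4.3), so bounded stepsizes do give $\sum_Kt_ke_k<\infty$. For $u\in U_*$ and $j\ge k$, summing (4.4) yields

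$$|\hat u^j-u|^2\le|\hat u^k-u|^2+2\sum_{i\in K,\ i\ge k}t_ie_i.$$

So the centers are bounded and have a cluster point $u\in U_*$. For this $u$ the right side can be made arbitrarily small, whence $\hat u^j\to u$. If $\inf_Kt_k>0$, then $v_k$, $\varepsilon_k$ and $p^k$ tend to zero along $K$ by (4.2), and so does $V_k$ by (2.3). □

## 5 The GGM method

We recall the extension of the method of [4] given in [7, Algorithm 5.1]. It uses a partially inexact oracle. As before, every solution of (1.3) counts as an iteration.

**Algorithm 5.1** (GGM method)

**Step 0** (*Initialization*). Take $u^1\in C$, positive numbers $\tau_p$, $\tau_\varepsilon$, $t_1$, a gap $\gamma_1\in(0,t_1\tau_p^2)$ and a factor $\sigma>1$. Call the oracle at $u^1$ with $\lambda_0:=-\infty$. Put $\hat u^1:=u^1$, $\hat f_1:=f_u^1$, $\check f_1:=f_1$, $n_D:=0$ and $k:=1$.

**Step 1** (*Trial point*). Compute $u^{k+1}$, $v_k$, $p^k$ and $\varepsilon_k$. Put $\gamma_k:=t_k\gamma_1/t_1$ and $\lambda_k:=\check f_k(u^{k+1})+\gamma_k$. If $|p^k|>\tau_p$, go to Step 3.

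**Step 2** (*Stopping test and reduction*). If $n_D=0$, reset $\lambda_k:=\infty$ and go to Step 3. Otherwise stop if $\varepsilon_k\le\tau_\varepsilon$. Failing that, make a *reduction*: put $t_{k+1}:=t_k/\sigma$, keep the center, its value and the model, and go to Step 5.

**Step 3** (*Descent test*). Call the oracle at $u^{k+1}$. If $f_u^{k+1}\le\lambda_k$, make a descent step, increase $n_D$ by one, and take $t_{k+1}\in[t_k,t_1]$. Otherwise make a null step with $t_{k+1}:=t_k$.

**Step 4** (*Model*). Take a convex $\check f_{k+1}$ that satisfies (2.7) with $\varepsilon_g^{\max}=0$ and majorizes the linearization obtained when $\hat u^{k+1}$ became the center.

**Step 5** (*Loop*). Replace $k$ by $k+1$ and return to Step 1.

Descent steps are exact, so (4.2) still holds. On termination, (2.4) gives $f(\hat u^k)\le f(u)+\tau_\varepsilon+\tau_p|u-\hat u^k|$ for all $u\in C$.

## 6 Convergence of the GGM method

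Each descent step after the first lowers $f$ by at least a fixed multiple of its length. When $f_*>-\infty$, this keeps the centers bounded, so no assumption on their subgradients is needed. The following theorem therefore contains both cases of [7, Thm. 6.6].

**Theorem 6.1** *If the oracle is partially inexact and locally bounded, and $f_*>-\infty$, then Algorithm 5.1 stops after finitely many iterations.*

*Proof* Suppose it does not stop. We first exclude a tail of null steps. On such a tail the center $\hat u$, the stepsize and the gap $\gamma_k=\gamma>0$ are constant, and Lemma 3.2 gives

$$\check f_{k+1}(u^{k+2})\ge f_u^{k+1}-\delta_k>\check f_k(u^{k+1})+\gamma-\delta_k,\qquad\delta_k\to0.$$

Then $\check f_k(u^{k+1})\to\infty$, whereas $\check f_k(u^{k+1})\le a_k(\hat u)\le f(\hat u)$ by (2.1) and (2.4).

Since reductions require $n_D>0$, some descent step must occur. Consider the iterations after the first one, and let $\theta:=1-\gamma_1/(t_1\tau_p^2)\in(0,1)$, so that $\gamma_k=(1-\theta)t_k\tau_p^2$. Each further descent step has $|p^k|>\tau_p$, and (4.2) gives

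$$f(\hat u^k)-f(\hat u^{k+1})\ge v_k-\gamma_k\ge\theta t_k|p^k|^2\ge\theta\tau_p|\hat u^{k+1}-\hat u^k|.\tag{6.1}$$

As $f_*>-\infty$, summing (6.1) shows that the centers are bounded. A finite convex function has bounded subgradients on bounded sets [11, Thm. 24.7], so all subgradients of $f$ at the centers have norm at most some $G>0$.

The model $\check f_k$ majorizes an exact linearization of $f$ at $\hat u^k$. Hence $v_k\le G|u^{k+1}-\hat u^k|=Gt_k|p^k|$, and at a reduction

$$\tau_\varepsilon<\varepsilon_k\le v_k\le G\tau_pt_k.$$

Only reductions decrease the stepsize, so $t_k\ge\underline t:=\min\{t_1,\tau_\varepsilon/(\sigma G\tau_p)\}$ for all $k$. By (6.1), each further descent step lowers $f$ by at least $\theta\,\underline t\,\tau_p^2$, so there are finitely many of them. After the last one the stepsize never increases, so there are finitely many reductions as well. This leaves a tail of null steps, a contradiction. □
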